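# A quasi-polynomial algorithm for identifying dual-hyperplane subcohorts under a panel-mixing condition

Claude

*Autonomous unpublished manuscript*

**Overview & Key Findings:**
- ▶ **Setting:** A subcohort consists of the patients who pass an unknown linear test on each of two disjoint $d$-gene panels. Members are always cases. Everyone else is a case at one fixed background rate.
- ▶ **Algorithm:** If the panels satisfy a mixing condition, joint training outputs two hyperplanes that recover the subcohort to error $\varepsilon$. The time is $d^{O(\log d)}$ times a polynomial in $1/\varepsilon$ and the other parameters (Theorem 1).
- ▶ **Generality:** No margin is assumed, each panel may have any distribution on bounded-precision values, and any fixed number of panels is allowed.
- ▶ **Independent Training:** In the statistical query model, training the tests separately has complexity $2^{\Omega(\sqrt d)}$ at error $\Theta(d^{-1/4})$, even for almost independent panels (Theorem 2).

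## 1. Motivation: Why Joint vs. Independent Training?

**Two Tests, One Label:** Worah (2026) selects a subcohort by fitting one hyperplane to diagnostic markers, fitting another to drug targets, and keeping the patients accepted by both. The guarantees stated there concern a single hyperplane. We ask when the *pair* can be recovered.

The obstacle is that a control fails some test, and its label does not say which. Seen from one panel, the other test acts as label noise. If the panels are dependent, this noise varies from patient to patient and can hide the first test.

**What Was Known?**
- ▶ **Arbitrary Distributions:** An intersection of two halfspaces can be learned in time $2^{\tilde O(\sqrt d)}$ (Alman, Patel & Servedio, 2026). For fixed accuracy and bit length, $2^{O(\sqrt d)}$ suffices (arXiv:2612.19653). These algorithms do not output two halfspaces, and doing so is NP-hard (Blum & Rivest, 1992; Khot & Saket, 2011). The hardness carries over to two panels by copying one vector into both.
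- ▶ **Margins:** Quasi-polynomial time is known for small integer weights (Klivans, O'Donnell & Servedio, 2004) and for inverse-polynomial margins (Klivans & Servedio, 2008). These algorithms output polynomial thresholds. Patel & Vempala (2026) treat many halfspaces with a margin.
- ▶ **Independence:** With exactly independent panels, the problem reduces to learning one halfspace under uniform label noise (Blum, Frieze, Kannan & Vempala, 1998). Co-training under weak dependence (Blum & Mansour, 2017) requires each panel alone to determine the label. Diakonikolas, Ma, Ren & Tzamos (2025) assume a margin and independence between the relevant and irrelevant subspaces.

For the dependent panels considered here, the best margin-free bound we know of was exponential in $\sqrt d$.

> **Recombination Principle**
>
> Taking each panel from a different member of the subcohort produces another member. We can therefore rescale the panels separately and work with a product distribution. Mixing then lets us cut a control-free region into pieces that each certify one test.

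## 2. Abstract Problem, Algorithm & Guarantees

**Abstract Problem Statement:** Fix the number of panels $k\ge2$. A patient is $x=(x_1,\dots,x_k)$, drawn from an unknown distribution $D$. Each $x_i\in\mathbb Z^d$ has entries of magnitude at most $2^b$. One entry equals $1$, so that tests may have thresholds. The subcohort is
$$S=H_1\times\dots\times H_k,\qquad H_i=\{x_i:\langle w_i,x_i\rangle>0\},$$
with arbitrary real weights $w_i$.

Members of $S$ have label $y=1$ (case). Any other patient has $y=1$ with probability $\beta$, independently of $x$, and otherwise $y=0$ (control). Only a bound $\beta\le\beta_0<1$ is known, so the subcohort may be a small share of the cases.

**Panel Mixing:** Let $D_i$ be the distribution of panel $i$, and let $Q=D_1\times\dots\times D_k$ be the distribution after shuffling panels among patients. For $\chi,q\ge1$, the panels are **$(\chi,q)$-mixing** if
$$D(E)\ge Q(E)^q/\chi\quad\text{for every event }E.\tag{1}$$

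- ▶ **Densities Bounded Below:** If $D\ge cQ$, then (1) holds with $q=1$ and $\chi=1/c$. The remaining $1-c$ of the mass may be arbitrarily dependent.
- ▶ **Shared Latent Factors:** Let two panels be arbitrary functions of two jointly Gaussian vectors with canonical correlations $\rho_j\le\rho<1$. Hölder's inequality and the formula for Gaussian Rényi divergence give (1) with $q=2/(1-\rho)$ and $\chi=\exp(O_\rho(\sum_j\rho_j^2))$. Thus $O(\log^2d)$ strong shared factors fit within the running time below.

**Joint Training (Algorithm 1):** Repeat the following trial, then select a candidate on fresh data.
1. **Rescale** each panel so that its test has a large average margin on the subcohort.
2. **Separate** recombined members from sampled controls by a linear program over polynomials of degree $O(\log d)$.
3. **Slice** the resulting region at random anchors, obtaining in each panel a set that almost entirely passes its test.
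4. **Refit** each test on the patients whose other panels lie in those sets.

> **Theoretical Guarantees**
>
> **Theorem 1.** Fix $k$ and $q$, and suppose the panels are $(\chi,q)$-mixing. Given $\chi$, $\beta_0$ and $\varepsilon\in(0,1)$, Algorithm 1 outputs halfspaces $\hat H_1,\dots,\hat H_k$ such that, with probability at least $2/3$,
> $$D\big((\hat H_1\times\dots\times\hat H_k)\,\triangle\,S\big)\le\varepsilon .$$
> Its time and sample size are $T^{O(1)}$, where
> $$T=\frac{d^{\log d}\,b\,\chi}{\varepsilon(1-\beta_0)}.$$
>
> **Theorem 2.** Fix $\lambda\in(0,1/2]$. There is $c>0$ such that the following holds for all large even $n$, with $k=2$, $d=n(n+1)/2$ and features in $\{0,\pm1\}$. A statistical query algorithm making $e^{cn}$ queries of tolerance $e^{-cn}$ cannot guarantee error $1/(12\sqrt n)$ with constant probability in either setting:
>
> **(a)** $\beta=0$ and the panels are $(\frac{1+\lambda}{1-\lambda},1)$-mixing, but $\hat H_1$ must be trained from $(x_1,y)$ alone.
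>
> **(b)** The panels are independent and both are visible, but the background rate may vary with the patient within $[\frac{1-\lambda}2,\frac{1+\lambda}2]$.

A statistical query returns the mean of a chosen $[-1,1]$-valued function of the visible data, up to the stated tolerance.

**Two Cited Results:**
- ▶ **Fact A (Blum et al., 1998; Cohen, 1997).** Suppose the labels of a halfspace on $b$-bit points are flipped independently at a rate $\eta\le\eta_0<1/2$. Under any distribution, a halfspace of error at most $\varepsilon$ can be found in time $\mathrm{poly}(d,b,1/\varepsilon,1/(1-2\eta_0))$, with any fixed confidence.
- ▶ **Fact B (Blumer et al., 1989).** Take a class of sets of VC dimension $N$ and a sample of size $O((N/\delta)\log(2/\delta))$. With any fixed confidence, every set in the class that misses the sample has probability at most $\delta$.

**Conventions for the Proof:** Call a quantity *moderate* if it lies between $T^{-O(1)}$ and $T^{O(1)}$. Put $\varepsilon_0=\varepsilon(1-\beta_0)/8$ and $\mu=D(S)$. The empty set is always a candidate, so we may assume $\mu\ge\varepsilon_0$.

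Let $P_i$ be the distribution of $x_i$ given $x\in S$, and let $P=P_1\times\dots\times P_k$. Then $P$ is supported on $S$. Since $D_i\ge\mu P_i$, we also have $Q\ge\mu^kP$.

Each trial guesses $\beta'$ from a grid in $[0,\beta_0]$ of moderate spacing. With moderate probability it picks a grid point nearest to $\beta$, and we condition on this. Since
$$\mathbb E\Big[\frac{y-\beta'}{1-\beta'}\,\Big|\,x\Big]=1_S(x)+\frac{\beta-\beta'}{1-\beta'}\,1_{S^c}(x),$$
a fine enough grid lets us estimate the $P_i$-mean of any bounded function to any prescribed moderate accuracy. Each estimate uses fresh patients, and we take enough that all are accurate with probability $0.9$.

## 3. Rescaling (Step 1): Each Panel Acquires an Average Margin

**Summary: Why the Original Margin Does Not Matter.** By Cramer's rule, we may choose $w_i$ so that it defines the same test on the integer grid and
$$\langle w_i,x_i\rangle\ge2^{-B}\|w_i\|\|x_i\|\quad\text{on }H_i,\qquad B=O(d(b+\log d)).$$
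The next lemma turns this tiny margin into a polynomial one on average. It is a variant of the transform of Forster (2002) and the rescaling of Dunagan & Vempala (2008). It needs only estimates of means, so it tolerates background cases.

**Lemma 3.** Let $x$ be a random nonzero vector in $\mathbb R^d$. Suppose $\langle w,x\rangle\ge2^{-B}\|w\|\|x\|$ always holds, where $w\ne0$ and $B\ge1$ is an integer. Put $A_0=I$ and
$$\Sigma_t=\mathbb E\,\frac{A_txx^\top A_t^\top}{\|A_tx\|^2},\qquad A_{t+1}=\big(I-\tfrac12\tilde\Sigma_t\big)A_t,$$
where $0\preceq\tilde\Sigma_t\preceq I$ and $\|\tilde\Sigma_t-\Sigma_t\|_F\le\frac1{16d}$. Let $v_t$ be the unit vector along $A_t^{-\top}w$. Then $v_t^\top\Sigma_tv_t\ge\frac1{16d}$ for some $t\le32dB$.

*Proof.* Define
$$\Phi_t=\mathbb E\ln\frac{\|A_tx\|\,\|A_t^{-\top}w\|}{\langle w,x\rangle}.$$
Then $\Phi_0\le B$, and $\Phi_t\ge0$ by Cauchy–Schwarz.

For $s\in[0,1]$ we have $(1-s/2)^2\le1-s/2$ and $(1-s/2)^{-2}\le1+3s$. Applying these to the eigenvalues of $\tilde\Sigma_t$, and using $\ln(1+z)\le z$, gives
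$$\Phi_{t+1}-\Phi_t\le-\tfrac14\operatorname{tr}(\tilde\Sigma_t\Sigma_t)+\tfrac32\,v_t^\top\tilde\Sigma_tv_t .$$
Because $\operatorname{tr}\Sigma_t=1$, we have $\operatorname{tr}(\tilde\Sigma_t\Sigma_t)\ge\frac1d-\frac1{16d}$. If $v_t^\top\Sigma_tv_t<\frac1{16d}$, the right side is therefore at most $-\frac{15}{64d}+\frac{12}{64d}=-\frac3{64d}$. This cannot happen $32dB$ times in a row. ∎

**Use in the Trial:** Run the iteration on each $P_i$, and pick one iterate $A^{(i)}$ per panel at random. With moderate probability all $k$ choices satisfy Lemma 3.

Let $u_i(x_i)$ be $A^{(i)}x_i$ divided by the least power of two that is at least its norm. This keeps all coordinates rational. Let $v^{(i)}$ be the unit vector from the lemma, which the algorithm does not know, and put $s_i=\langle v^{(i)},u_i(x_i)\rangle$.

> **Step 1 Summary**
>
> Each score $s_i$ lies in $[-1,1]$, is positive exactly on $H_i$, and satisfies $\mathbb E_{P_i}s_i^2\ge1/(64d)$.

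## 4. Separation (Step 2): A Low-Degree Region Excludes the Controls

**Summary: Why Logarithmic Degree Is Enough.** We use the rational approximation of the sign function due to Newman (1964), in the form used for intersections by Beigel, Reingold & Spielman (1995). Earlier applications require every point to have a margin. Here we need a polynomial that is nonpositive outside $S$ but positive only *on average* under $P$, and an average margin suffices for that.

Let $r$ be the least integer with $9^r\ge4k$, let $J=\lceil\log_2(576d)\rceil$, and put
$$f(s)=\prod_{j=0}^J(s+2^{-j})^{2r}.$$
Its degree is $m=2r(J+1)=O(\log d)$. It is nonnegative, and $f(s)\ge f(-s)$ for $s\ge0$.

**Lemma 4.** If $s\in[0,1]$ is random and $\mathbb Es^2\ge1/(64d)$, then
$$\mathbb Ef(s)\ge(64d)^{-m/2}\qquad\text{and}\qquad\mathbb Ef(-s)\le\frac1{2k}\,\mathbb Ef(s).$$

*Proof.* The first bound follows from $f(s)\ge s^m$ and Jensen's inequality. For the second, distinguish two ranges.

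- ▶ **If $s\ge2^{-J}$,** some $j\le J$ has $s\le2^{-j}\le2s$. Then $|2^{-j}-s|\le(2^{-j}+s)/3$, so $f(-s)\le9^{-r}f(s)$.
- ▶ **If $s<2^{-J}$,** then $|2^{-j}-s|\le2^{-j}$ for all $j\le J$. Hence
$$f(-s)\le2^{-Jm/2}\le9^{-r}(64d)^{-m/2}\le9^{-r}\,\mathbb Ef(s).$$

Taking expectations gives $\mathbb Ef(-s)\le2\cdot9^{-r}\,\mathbb Ef(s)$. ∎

**The Separating Polynomial:** Define
$$G(x)=\prod_if(s_i)-\sum_if(-s_i)\prod_{j\ne i}f(s_j).$$
If $x\notin S$, then some $s_i\le0$, so $f(-s_i)\ge f(s_i)$ and $G(x)\le0$. Under $P$ the scores are independent, so Lemma 4 gives
$$\mathbb E_PG\ge\tfrac12\prod_i\mathbb E_{P_i}f(s_i)\ge\tfrac12(64d)^{-km/2}.$$
This is where recombination is needed. Among real members, the two tests might never have large margins on the same patient.

**The Linear Program:** Let
$$\Psi(x)=\bigotimes_{i=1}^k\big(1,u_i(x_i)\big)^{\otimes m}\in[-1,1]^N,\qquad N=(d+1)^{km}.$$
The coefficient vector of $f(\pm s_i)$ is a tensor product of the vectors $(2^{-j},\pm v^{(i)})$, so its entries lie in $[-1,1]$. Thus $G/(k+1)=\langle g^*,\Psi\rangle$ for some $g^*\in[-1,1]^N$, and
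$$\langle g^*,\mathbb E_P\Psi\rangle\ge\gam:=\frac{(64d)^{-km/2}}{2(k+1)}.$$
Both $N$ and $\gamma$ are moderate. The vector $\mathbb E_P\Psi$ is a tensor product of $P_i$-means, so we can compute an estimate $\tilde\Psi$ within $\gamma/4$ of it in $\ell_1$ norm.

Let $\delta$ be a moderate number, fixed in Section 5. Draw the sample prescribed by Fact B for dimension $N$ and accuracy $(1-\beta_0)\delta$. Solve
$$\max_{g\in[-1,1]^N}\langle g,\tilde\Psi\rangle\quad\text{subject to}\quad\langle g,\Psi(x)\rangle\le0\ \text{ for every sampled control }x,$$
and set $R=\{x:\langle g,\Psi(x)\rangle>0\}$.

**Lemma 5.** Put $\alpha=\varepsilon_0^k\gamma/(2N)$. With probability at least $0.9$,
$$Q(R\cap S)\ge\alpha,\qquad Q(R\setminus S)\le(\chi\delta)^{1/q}.$$

*Proof.* Every control lies outside $S$, so $g^*$ is feasible. Hence $\langle g,\mathbb E_P\Psi\rangle\ge\gamma/2$. Since $\langle g,\Psi\rangle\le N$ everywhere, $P(R)\ge\gamma/(2N)$. The first bound follows because $Q\ge\mu^kP$ and $P(S)=1$.

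The sets $\{(x,y):y=0,\ \langle g,\Psi(x)\rangle>0\}$ form a class of VC dimension at most $N$, and the set for our $g$ misses the sample. Fact B gives $(1-\beta)D(R\setminus S)\le(1-\beta_0)\delta$. So $D(R\setminus S)\le\delta$, and (1) gives the second bound. ∎

> **Step 2 Summary**
>
> The region $R$ may be small, but the lower bound $\alpha$ on its mass does not depend on $\delta$. Its contamination can therefore be made far smaller than its mass.

## 5. Slicing & Refitting (Steps 3–4): From One Region to All the Tests

**Slices at Random Anchors:** For each $i$, draw an independent anchor $z\sim Q$ by taking its panels from $k$ different patients. Let $R_i$ be the set of $x_i$ for which replacing panel $i$ of $z$ by $x_i$ gives a point of $R$.

**Lemma 6.** Put $\zeta=4(\chi\delta)^{1/q}/\alpha$. With probability at least $(\alpha/4)^k$, every $i$ satisfies
$$D_i(R_i)\ge\alpha/2,\qquad D_i(R_i\setminus H_i)\le\zeta .$$

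*Proof.* Since $Q$ is a product, $\mathbb E_zD_i(R_i)=Q(R)\ge\alpha$. So the first inequality holds with probability at least $\alpha/2$.

A point whose $i$th panel is outside $H_i$ is outside $S$. Hence $\mathbb E_zD_i(R_i\setminus H_i)\le Q(R\setminus S)$. By Markov's inequality, the second inequality fails with probability at most $\alpha/4$.

Both therefore hold with probability at least $\alpha/4$, independently for each $i$. ∎

**Refitting One Test:** Let $C_i=\{x:x_j\in R_j\text{ for all }j\ne i\}$ and $a=(\alpha/2)^k$. Then $Q(C_i)\ge a$, so $D(C_i)\ge a^q/\chi$ by (1). Rejection sampling from $D(\cdot\mid C_i)$ therefore has moderate cost.

On $C_i$, membership in $S$ agrees with $x_i\in H_i$ unless some other $x_j$ lies in $R_j\setminus H_j$. That exception has conditional probability at most
$$k\zeta\chi/a^q.\tag{2}$$

To make the background noise symmetric, relabel each case as a control with probability $\beta'/(1+\beta')$. Suppose for now that $\beta'=\beta$ and that there are no exceptions. The new label is $1$ with probability $1/(1+\beta)$ on $H_i$, and with probability $\beta/(1+\beta)$ off it. This is the noise model of Fact A, with $1-2\eta_0\ge(1-\beta_0)/2$.

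Apply Fact A to panel $i$ under $D(\cdot\mid C_i)$, with failure probability $1/(10k)$ and target error
$$\varepsilon_1=(a\varepsilon_0/k)^q/\chi .$$
It uses a moderate number $n_1$ of examples, and **$n_1$ does not depend on $\delta$**.

Now fix $\delta$ so that (2) is at most $1/(10kn_1)$. Also require the spacing of the $\beta'$ grid to be at most $1/(10kn_1)$. Both choices are moderate. The actual examples can then be coupled to agree with the ideal ones except with probability $2/(10k)$. So all $k$ refits succeed with probability at least $0.7$.

**Returning to the Whole Population:** Let $E_i=\hat H_i\triangle H_i$. A successful refit gives $D(C_i\cap\{x_i\in E_i\})\le\varepsilon_1$. The set $C_i$ does not depend on panel $i$, so (1) gives
$$a\,D_i(E_i)\le Q(C_i\cap\{x_i\in E_i\})\le(\chi\varepsilon_1)^{1/q}=a\varepsilon_0/k .$$
Hence $\hat S=\hat H_1\times\dots\times\hat H_k$ satisfies $D(\hat S\triangle S)\le\sum_iD_i(E_i)\le\varepsilon_0$.

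**Proof of Theorem 1.** A trial has now been shown to produce a candidate of error at most $\varepsilon_0$ with moderate probability and in moderate time. Abort any trial that exceeds this time. After moderately many trials, such a candidate is present with probability at least $0.9$.

Score each candidate by its mass minus a penalty for the controls it contains:
$$D(\hat S)-\frac2{1-\beta_0}\Pr[x\in\hat S,\ y=0]=\mu-D(S\setminus\hat S)-\kappa\,D(\hat S\setminus S),$$
where
$$\kappa=\frac{2(1-\beta)}{1-\beta_0}-1\in\Big[1,\frac2{1-\beta_0}\Big].$$
The left side can be estimated without knowing $\beta$. Use fresh data to estimate it within $\varepsilon/4$ for all candidates, with probability $0.9$, and return the best.

The good candidate has true score at least $\mu-\varepsilon/4$. The winner therefore has true score at least $\mu-3\varepsilon/4$. Since $\kappa\ge1$, its error is at most $\varepsilon$. ∎

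## 6. Lower Bounds: Independent Training & Variable Background

**Summary: A Slight Dependence Can Hide a Test.** We hide a thin slab by slightly changing the label probabilities elsewhere. This follows the approach of Diakonikolas & Kane (2022) to Massart noise and of Tiegel (2024) to intersections. The counting step is the standard argument of Blum et al. (1994).

**A Spike with Only Middle Frequencies:** Let $z$ be uniform on $\{\pm1\}^n$. For $w\in\{\pm1\}^n$, put $u=\langle w,z\rangle/2$, which is an integer. Let $\theta$ be uniform on $\{\lambda\le|\theta|\le\pi-\lambda\}$, and define
$$\varphi_w(z)=\mathbb E_\theta\,e^{\mathrm i\theta u}.$$
This function is real, is bounded by $1$, and equals $1$ when $u=0$. When $u\ne0$, the integral of $e^{\mathrm i\theta u}$ over $[-\pi,\pi]$ vanishes, so
$$|\varphi_w(z)|\le\frac{4\lambda}{2\pi-4\lambda}\le\lambda .$$
Write $p_0=\Pr[u=0]$. Then $1/\sqrt{2n}\le p_0\le1/2$.

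By Hoeffding's inequality, there is a family $W$ of $\lfloor e^{n/40}\rfloor$ sign vectors, any two of which agree in between $n/3$ and $2n/3$ places.

**Lemma 7.** Let $\tau^2\ge2e^{-n\sin^2\lambda/12}$ and $F:\{\pm1\}^n\to[-1,1]$. At most $2/\tau^2$ vectors $w\in W$ satisfy $|\mathbb E\,F\varphi_w|>\tau$.

*Proof.* If distinct $w,w'\in W$ agree in $\ell$ places, then
$$\mathbb E\,\varphi_w\varphi_{w'}=\mathbb E_{\theta,\theta'}\Big[\cos^\ell\tfrac{\theta+\theta'}2\ \cos^{n-\ell}\tfrac{\theta-\theta'}2\Big].$$
The squares of the two cosines sum to $1+\cos\theta\cos\theta'\le1+\cos^2\lambda$. So one square is at most $1-\frac12\sin^2\lambda$. It follows that
$$|\mathbb E\,\varphi_w\varphi_{w'}|\le e^{-n\sin^2\lambda/12}\le\tau^2/2.$$

Suppose $M$ vectors have correlation exceeding $\tau$ with $F$. Apply Cauchy–Schwarz to the sum of their functions, each signed to correlate positively. This gives $M^2\tau^2\le M+M^2\tau^2/2$, so $M\le2/\tau^2$. ∎

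**Proof of Theorem 2.** In both parts, let $x_1=(z_jz_l)_{j\le l}$. Then $\langle w,z\rangle^2$ is linear in $x_1$, so $\{u=0\}$ and $\{u\ne0\}$ are halfspaces.

- ▶ **Instance for (a):** Let $H_1=\{u\ne0\}$. The second panel has one nonconstant entry $\xi\in\{\pm1\}$, and $H_2=\{\xi=1\}$. Given $z$, let $\xi=1$ with probability $(1-\varphi_w)/2$ if $u\ne0$, and with probability $1/2$ otherwise. All conditional probabilities of $\xi$ lie in $[\frac{1-\lambda}2,\frac{1+\lambda}2]$, so $D\ge\frac{1-\lambda}{1+\lambda}Q$. For every $z$ we have $\Pr[y=1\mid z]=(1-\varphi_w(z))/2$.
- ▶ **Instance for (b):** Let $H_1=\{u=0\}$, and let the second panel be constant and always accepted. Put $\Pr[y=1\mid z]=(1+\varphi_w(z))/2$. Members are always cases, and the background rates lie in the stated interval.

*A successful output correlates with $\varphi_w$.* The allowed error is less than $p_0/8$.

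In (a), we have $D(S)\ge1/8$, so a successful $\hat H_2$ must accept $\xi=1$. The error is then at least $\frac14D_1(\hat H_1\triangle H_1)$. Let $F$ be the indicator of the complement of $\hat H_1$. In (b), let $F$ be the indicator of the output set.

In both cases, $F$ differs from $1_{u=0}$ with probability at most $p_0/2$. Hence $\mathbb E\,F\varphi_w\ge p_0/2$.

*The queries reveal too little.* Let $\tau=e^{-cn}$. Answer each query $h(x_1,y)$ as if $y$ were an independent fair bit. For the instance indexed by $w$, the error in this answer is
$$\Big|\mathbb E\Big[\varphi_w(z)\,\frac{h(x_1,1)-h(x_1,0)}2\Big]\Big|.$$
For small $c$, Lemma 7 shows that the answer is valid for all but $2/\tau^2$ choices of $w$.

Fix the algorithm's random bits. These answers lead to a single output $F$. Since $p_0/2>\tau$, that output succeeds for at most $2/\tau^2$ choices of $w$. The fraction of $W$ on which the algorithm can succeed is therefore at most
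$$2(e^{cn}+1)e^{2cn}/|W|=o(1)$$
for small $c$. Averaging over the random bits completes the proof. ∎

> **Lower Bound Summary**
>
> In instance (a), restricting to $\xi=1$ leaves a single noiseless halfspace, so the hardness comes entirely from training the panels apart. Instance (b) shows that, for statistical query algorithms, the constant background rate cannot be relaxed to a nearly constant one.

## 7. Caveats & Future Work

**A. What Is Not Proved.**
- ▶ **Mixing Is an Assumption:** Theorem 1 does not solve the general problem of learning two halfspaces. When one panel nearly determines the other, $\chi$ can be exponentially large or infinite.
- ▶ **Asymptotic Running Time:** The algorithm is quasi-polynomial in $d$, with a large constant in the exponent. It is not a practical procedure for small clinical cohorts.
- ▶ **One Dense Subcohort:** The output is not required to be sparse, unlike Worah's tests. A second subcohort would generally violate the constant background rate.
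- ▶ **Restricted Lower Bounds:** Theorem 2 concerns statistical query algorithms on constructed distributions. It makes no claim about any published dataset.

**B. Future Work:**
- ▶ **1. Polynomial Time:** Decide whether constant $\chi$ and $q$ permit time polynomial in $d$.
- ▶ **2. Weaker Mixing:** Decide whether (1) is needed only for product events. This would cover Gaussian latent vectors with arbitrarily many correlations bounded away from $1$.
- ▶ **3. Several Subcohorts:** Recover two disjoint subcohorts defined on the same pair of panels.

**References:** Alman, Patel & Servedio (arXiv:2603.08700, 2026); Beigel, Reingold & Spielman (*JCSS*, 1995); Blum, Frieze, Kannan & Vempala (*Algorithmica*, 1998); Blum, Furst, Jackson, Kearns, Mansour & Rudich (*STOC*, 1994); Blum & Mansour (*COLT*, 2017); Blum & Rivest (*Neural Networks*, 1992); Blumer, Ehrenfeucht, Haussler & Warmuth (*J. ACM*, 1989); Cohen (*FOCS*, 1997); Diakonikolas & Kane (*COLT*, 2022); Diakonikolas, Ma, Ren & Tzamos (*COLT*, 2025); Dunagan & Vempala (*Math. Program.*, 2008); Forster (*JCSS*, 2002); Khot & Saket (*JCSS*, 2011); Klivans, O'Donnell & Servedio (*JCSS*, 2004); Klivans & Servedio (*JCSS*, 2008); *Learning intersections of two halfspaces* (arXiv:2612.19653, 2026); Newman (*Michigan Math. J.*, 1964); Patel & Vempala (arXiv:2604.14614, 2026); Tiegel (*COLT*, 2024); Worah (*AISTATS*, 2026, and accompanying poster).

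**AI Use Statement:** This paper, including its proofs, was written by an AI system. No patient data were analyzed.
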